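# Count Your Locations: Bayes-Optimal Pooling for Many Small Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

When data come from many small sources, predictions for one source can be improved by borrowing from the others. The best possible borrowing is done by an oracle that knows the population from which the sources are drawn. This paper determines how many sources are needed to match that oracle when the population is arbitrary, with no cluster structure, separation, or parametric form. Suppose each source has $n$ binary outcomes and the base learner has $d$ parameters. Up to factors polynomial in $n$ and $\log d$, we show that $d\,2^n$ sources are necessary and sufficient. For $d\ge4^n$, a polynomial-time spectral algorithm succeeds with $d\,4^n$ sources, and no low-degree predictor succeeds with fewer. The algorithm works even though the oracle depends on a moment of order $n+1$, which datasets of size $n$ do not identify. Its guarantee extends to adversarially chosen sources. Given one more observation per source, both thresholds extend to joint covariate and outcome shift, with $2$ replaced by one plus the $\chi^2$ strength of the shift.

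## 1 Introduction

Prediction problems are often split across locations, each with too little data to support a model of its own. Refugee resettlement is a leading example. Placement decisions rely on employment predictions for every receiving region, and some regions have received only a few dozen people. A global model misses the regional differences that make placement worthwhile, while a local model is mostly noise.

Jain, Rothenhäusler, Bansak and Paulson [1] address this with Clustered Transfer Residual Learning (CTRL), which corrects a global model using residuals pooled over a cluster chosen for each target. Their theory describes a fixed cluster as the datasets grow large. It does not cover the learned cluster, and they identify thousands of locations and adversarial shifts as limitations.

Behind that work lies a basic question. *If every dataset stays small, can the best way of sharing data be learned from the datasets themselves, and how many does it take?*

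The benchmark is the Bayes predictor, which knows the population of locations and sees the target's own observations. No choice of clusters, weights, or base learner has smaller mean squared error (MSE). Two strategies exist for approaching it. Mixture methods handle high dimensions, but assume that the population consists of a few types or contains a large homogeneous group. Nonparametric empirical Bayes allows any population, but its standard guarantees deteriorate exponentially with the dimension.

We show that arbitrary populations can be handled at a cost nearly linear in the dimension. The exponential dependence falls on the size of a single dataset, which is the small quantity here, and we identify its exact base. For binary outcomes and a tree with $d\ge 4^n$ leaves, the picture is as follows, up to factors polynomial in $n$ and $\log d$.

| Number of locations | Matching the Bayes predictor for every population |
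|---|---|
| below $d\,2^n$ | impossible |
| between $d\,2^n$ and $d\,4^n$ | possible, but not by a low-degree predictor |
| above $d\,4^n$ | possible in polynomial time |

## 2 Contributions

We introduce *Spectral Residual Pooling (SRP)*, which learns how residuals co-occur within a location and converts that information into predictions. It never estimates an individual source's model, which would be impossible in general at these sample sizes.

**Novelty.** There are four main contributions.

1. *Bayes-optimal pooling for arbitrary populations.* SRP comes within any additive $\varepsilon$ of the Bayes MSE, using a number of locations nearly linear in $d$ (Theorem 1).
2. *Sharp thresholds.* We determine the number of locations needed without computational limits, and show that SRP's larger requirement matches a low-degree lower bound (Theorems 2 and 3).
3. *No large datasets.* For binary outcomes with a shared covariate law, the sources may be as small as the target. We recover the unidentified moment by an extrapolation whose error does not depend on the dimension.
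4. *Adversarial shifts.* SRP competes with the best rule tailored to any fixed list of locations (Corollary 5).

## 3 Related Work

*Empirical Bayes.* The benchmark is due to Robbins [2]. Estimating his formula by counting identical datasets takes $d^{\Omega(n)}$ locations in our regime. Regret bounds for multivariate Gaussian empirical Bayes contain factors such as $(\log M)^{d}$, where $M$ is the number of sources [3]. Tian, Kong and Valiant [4] use polynomial approximation to learn populations of binomial parameters from few trials. Gupta and Kallus [5] compete with the best member of a family of shrinkage rules.

*Mixtures with grouped observations.* Kleinberg and Sandler [6] compare against a predictor that knows the components of a finite mixture. Identifying $k$ arbitrary components can require $2k-1$ observations per source [7]. In regression, Kong et al. [8] and A. Jain et al. [9] recover the model of a large homogeneous group. For a group of mass $\alpha$, the latter use $\tilde O(d/\alpha^2)$ sources of size two, plus some of size $\tilde O(\alpha^{-1/2})$. Our first subspace step follows theirs. Our population need not contain any such group.

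*Implicit moments.* The closest algorithms are those of Liu and Li [10] and Diakonikolas and Kane [11], who represent high-order moments through nested subspaces. We borrow that construction, which is also related to the tensor-train decomposition [12]. Their guarantees concern mixtures with $k$ components, as do the recent polynomial-time results in [13, 14]. Here the number of components may be infinite, and we obtain the sharp leading term in the number of sources.

*Computational thresholds.* We use the low-degree framework [15], with degree counted in whole samples as in [16]. The gap we find resembles the one between the information-theoretic and spectral thresholds in clustering [17].

## 4 Methodology

### 4.1 Preliminaries

An observation is $Z=(X,Y)$ with $Y\in\{-1,1\}$. We are given a reference law $Q$, which plays the role of the global model. We are also given a $d$-dimensional space $\mathcal V\subset L^2(Q)$ that contains the constants and has an orthonormal basis we can evaluate. Unmarked norms of functions are $L^2$ norms under products of $Q$.

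A *location* is a law $P$ whose density $L=dP/dQ$ lies in $\mathcal V$ and satisfies
$$L\le B,\qquad \|L-1\|^2\le\gamma. \tag{1}$$
We call $\psi=L-1$ its *residual*. Since $\|L\|^2\le B$, we may assume $\gamma\le B-1$. For a tree with fixed splits, take $X$ to be the leaf and $\mathcal V$ to be all functions of $(X,Y)$. Both covariate and outcome shifts are then allowed.

A *population* $G$ is any probability distribution over locations. We draw a target and $M$ sources independently from $G$. The target provides $n$ independent observations and each source provides $N\ge n$. The task is to predict the outcome of a further target observation from its covariates. The Bayes predictor is
$$f_G(z_{1:n},x)=E[Y_{n+1}\mid Z_{1:n}=z_{1:n},\,X_{n+1}=x].$$
The *regret* of a predictor $\hat f$, which may use all the data, is
$$E(Y_{n+1}-\hat f)^2-E(Y_{n+1}-f_G)^2=E(\hat f-f_G)^2 .$$
Our bounds are expressed through
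$$H=(1+\gamma)^n .$$

In the *binary model*, all locations share a known covariate law, and each regression function $f(x)=E_P[Y\mid X=x]$ lies in a given linear space. Take $Y$ to be a fair sign under $Q$, so that $L=1+yf(x)$, and let $\mathcal V$ be spanned by $1$ and the functions $yf(x)$. Then (1) holds automatically with $B=2$ and $\gamma=1$, so $H=2^n$.

### 4.2 From Moments to Predictions

A dataset of size $s$ from a random location has density $T_s=E_G[L^{\otimes s}]$ with respect to $Q^s$. Given an estimate $\hat T$ of $T_{n+1}$ with positive part $\hat T^+$, we predict
$$\hat f(z_{1:n},x)=\frac{\sum_y y\,Q(y\mid x)\,\hat T^+(z_{1:n},(x,y))}{\sum_y Q(y\mid x)\,\hat T^+(z_{1:n},(x,y))}, \tag{2}$$
with $0/0=0$. Taking $\hat T=T_{n+1}$ gives $f_G$. The difficulty is that $T_{n+1}$ has $d^{n+1}$ coefficients.

### 4.3 Spectral Residual Pooling

Discard observations so that $N\in\{n,n+1\}$. Algorithm 1 builds small spaces $W_s$ of functions of $s$ observations. It keeps the functions that correlate most across two disjoint parts of the same dataset, since these carry information about the location. To *clip* a vector of functions $F$ is to replace it by $F\,\mathbf 1\{|F|^2\le\tau\}$. The levels $\tau$ are given in Appendix A.

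**Algorithm 1** SRP: Estimate $T_N$ with accuracy parameter $\eta$

1. Set $t=\lfloor N/2\rfloor$ and $r=\lceil 8N^2(1+\gamma)^N/\eta^2\rceil$. Split the sources into $t+1$ folds.
2. For $s=1,\dots,t$:
   - Let $U_1=\mathcal V$, and $U_s=W_{s-1}\otimes W_1$ for $s>1$. Let $F$ be a clipped orthonormal basis of $U_s$.
   - Average $F(Z_{1:s})F(Z_{s+1:2s})^\top$ over fold $s$ and symmetrize.
   - Let $W_s\subset U_s$ be spanned by the top $r$ eigenvectors, or all of them if there are fewer.
3. Let $U=W_t\otimes W_t$, with a further factor $W_1$ if $N$ is odd.
4. Average a clipped orthonormal basis of $U$ over the last fold. Return the element of $U$ with these coefficients.

If $N=n+1$, SRP inserts this estimate into (2).

If $N=n$, one moment is missing. Let $R_m=E_G[\psi^{\otimes m}]$, and let $E_i$ integrate the $i$th variable against $Q$. Then
$$R_m=(I-E_1)\cdots(I-E_m)\,E_{m+1}\cdots E_n\,T_n\qquad(m\le n), \tag{3}$$
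$$T_{n+1}=R_{n+1}+\sum_{i=1}^{n+1}(I-E_1)\cdots(I-E_{i-1})\,E_iT_{n+1}. \tag{4}$$
Each $E_iT_{n+1}$ is $T_n$ in the remaining variables, so only $R_{n+1}$ is unknown. Algorithm 2 splits $\psi^{\otimes(n+1)}$ into two factors and replaces each by its ridge regression, across locations, on lower powers of $\psi$.

**Algorithm 2** SRP: Extrapolate with ridge parameter $\mu$

1. Set $b=\lfloor (n-1)/2\rfloor$, $a=n-b$ and $a'=b+1$. Let $v=(1,\psi,\dots,\psi^{\otimes b})$.
2. The matrices $A=E_G[\psi^{\otimes a}v^\top]$, $S=E_G[vv^\top]$ and $A'=E_G[v(\psi^{\otimes a'})^\top]$ consist of blocks $R_m$ with $m\le n$. Estimate them by inserting $\hat T_n$ into (3).
3. Return (4), with $\hat T_n$ in place of $T_n$ and $\hat A(\hat S+\mu I)^{-1}\hat A'$ in place of $R_{n+1}$.

## 5 Theoretical Results

Throughout, $0<\varepsilon<1/2$, and $C$ denotes constants that depend only on $B$.

**Theorem 1 (Efficient Bayes-optimal pooling).** *Suppose that either*

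*(i) $N\ge n+1$, or*

*(ii) $N=n$, $\gamma\le1$ and $n\ge 2\log_2(1/\varepsilon)+14$.*

*Then SRP has regret at most $\varepsilon$ for every population $G$, provided that*
$$M\ \ge\ C\,(n/\varepsilon)^{C}\log(2d)\,\big(dH^2+H^{\kappa}\big),$$
*where $\kappa=4$ if $\gamma=B-1$ and $\kappa=C$ otherwise. Its running time is polynomial in $d$, $n$, $H$ and $1/\varepsilon$.*

The proof is in Appendices A and B. The theorem quantifies the value of residual learning, since a better global model lowers $\gamma$. With a shared covariate law, $\|\psi\|^2=E[(f-f_Q)^2/(1-f_Q^2)]$, where $f_Q$ is the global regression function. For example, $\gamma=0.04$ and $n=50$ give $H\approx7$.

With unlimited computation, a factor of $H$ can be saved.

**Theorem 2 (Statistical upper bound).** *Suppose that (i) holds, or that (ii) holds in the binary model. If $M\ge C(n/\varepsilon)^C\,dH$, then there is a predictor with regret at most $\varepsilon$ for every population.*

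The proof is in Appendix C. It uses $\mathcal V$ only through a covering number, so it also applies to nonlinear classes, with metric entropy in place of $d$.

A predictor has *degree* at most $\Delta$ if it is a sum of terms that each depend on at most $\Delta$ source datasets. Each term may depend arbitrarily on those datasets, the target's data and $x$. This includes all polynomials of degree $\Delta$ in the source data.

**Theorem 3 (Matching lower bounds).** *Let $\gamma>0$ be rational, $B\ge1+\gamma$ and $g=\min(1,\gamma)$. There are an even integer $q$ and a constant $c>0$, depending only on $\gamma$, with the following property. Let $N\ge n\ge1/c$, and let $d\ge N^2/c$ be a multiple of $q$. Let $Q$ be uniform on $d/2$ leaves and two outcomes, and let $\mathcal V$ contain all functions.*

*(a) If $M\le c\,dH/N$, every predictor has regret greater than $g/4$ for some population.*

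*(b) If $M\le c\,dH^2/N^2$, every predictor of degree at most $c\,d/N^2$ has regret greater than $g/4$ for some population.*

*For $\gamma=1$ one may take $q=2$, and these populations belong to the binary model.*

The proof is in Appendix D. Together, the three theorems give the table in Section 1.

**Corollary 4 (Thresholds for binary outcomes).** *Fix $\varepsilon\le1/4$. Consider the binary model with $d$ equally likely leaves and $n$ observations at every location, where $n$ is large and $d\ge4^n$. Up to factors polynomial in $n$ and $\log d$:*

- *$d\,2^n$ locations are necessary and sufficient for regret $\varepsilon$ on all populations;*
- *$d\,4^n$ locations suffice in polynomial time;*
- *$d\,4^n$ locations are necessary for predictors of degree up to $c\,d/n^2$.*

SRP does not need the locations to be random.

**Corollary 5 (Adversarial shifts).** *Let $P_1,\dots,P_M$ be arbitrary fixed locations, and assume the conditions of Theorem 1 with a larger $C$. Split the list at random into halves. Train SRP on each half and apply it to each location in the other half, using that location's first $n$ observations. The expected MSE, averaged over locations, exceeds that of the best single function $f(z_{1:n},x)$ by at most $\varepsilon$, even if $f$ is chosen with knowledge of $P_1,\dots,P_M$.*

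The proof is in Appendix E.

Small regret also controls ranking quality, which [1] measures by the average outcome among top-ranked individuals. Suppose the covariate law is shared. Let $\hat s,s^*\in[0,1]$ select the top fraction $p$ according to $\hat f$ and $f_G$. Then
$$\tfrac1pE[f_G(s^*-\hat s)]\le\tfrac1pE[(f_G-\hat f)(s^*-\hat s)]\le\sqrt{2\varepsilon/p}.$$
Thus SRP's selected individuals have an average outcome within $\sqrt{2\varepsilon/p}$ of the best achievable by any ranking.

## 6 Runtime

We count arithmetic operations and basis evaluations, and use only as many sources as Theorem 1 requires. Algorithm 1 diagonalizes one matrix of order $d$ and fewer than $N$ matrices of order at most $r^2$. The basis of $W_s$ is evaluated from those of $W_{s-1}$ and $W_1$ by one matrix multiplication.

The output is therefore a tensor train of polynomial size, meaning a product of matrices in which the $i$th depends only on $z_i$. Operations on a single variable preserve this form, and inner products of tensor trains take polynomial time [12]. Each matrix in Algorithm 2 is a sum of polynomially many outer products of tensor trains. The Woodbury identity then reduces the ridge inverse to a matrix of polynomial order.

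No subsets of locations are searched, and one fitted model serves all new targets.

## 7 Discussion and Conclusion

Optimal borrowing across small datasets does not require clusters or knowledge of how locations differ. It requires about $dH$ locations, and $dH^2$ suffice for an efficient method in high dimensions. The quantity $H$ can be read as the number of location types that one dataset can tell apart.

The results have several limitations. Theorem 3(b) is unconditional for low-degree predictors, but is only evidence of hardness for general polynomial-time algorithms. It matches Theorem 1 when $d\ge H^{\kappa-2}$, and the computational threshold for smaller $d$ remains open. For $\gamma<1$ the hard populations use covariate shift, so the thresholds may be lower without it. We take $Q$ and $\mathcal V$ as known, have not optimized the polynomial factors, and report no experiments. When $n\gamma$ is large, $H$ is prohibitive, and Theorem 3(a) shows that further assumptions on the population are then unavoidable.

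## A Proof of Theorem 1, Case (i)

We identify functions with their coefficients in orthonormal bases, so $L^2$ norms are Euclidean or Frobenius norms. We write $\Pi_U$ for orthogonal projection onto $U$.

**Lemma 6.** *For fixed $\hat T$, the predictor (2) has regret at most $4\|\hat T-T_{n+1}\|_1$.*

*Proof.* Fix $(z_{1:n},x)$ and write $T=T_{n+1}$. The density of this point is $w=\sum_yQ(y\mid x)T$. By (2), $\sum_yQ(y\mid x)(y-\hat f)\hat T^+=0$. Hence
$$w\,|f_G-\hat f|=\Big|\sum_yQ(y\mid x)(y-\hat f)(T-\hat T^+)\Big|\le2\sum_yQ(y\mid x)\,|T-\hat T|.$$
Use $(f_G-\hat f)^2\le2|f_G-\hat f|$ and integrate. ∎

**Lemma 7.** *For random vectors $u,v$, we have $\|E[u\otimes v]\|^2\le\|E[uu^\top]\|_{\rm op}\,E|v|^2$.*

*Proof.* For each coordinate $v_i$, Cauchy–Schwarz gives
$$|E[uv_i]|^2=\sup_{|w|=1}(E[\langle u,w\rangle v_i])^2\le\|E[uu^\top]\|_{\rm op}\,Ev_i^2.$$
Sum over $i$. ∎

Lemma 7 is what replaces a low-rank assumption. A discarded component may be large at every location, provided the locations do not share its direction.

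**Clipping.** Let $F$ be an orthonormal basis of a $D$-dimensional space $U\subset L^2(Q^s)$, with $s\le n+1$, and let $\tilde F$ be its clipped version. At a location with density $L$, their means are
$$u=\Pi_UL^{\otimes s},\qquad \tilde u=\Pi_U\big(L^{\otimes s}\mathbf 1\{|F|^2\le\tau\}\big).$$
In particular, $|\tilde u|^2\le(1+\gamma)^s$. Markov's inequality gives $Q^s(|F|^2>\tau)\le D/\tau$. Also,
$$E_QL^4=1+E_Q[(L-1)^2(L^2+2L+3)]\le1+6B^2\gamma\le(1+\gamma)^{6B^2}.$$
Bounding $L^{\otimes s}$ in $L^\infty$ or in $L^4$ therefore yields
$$|u-\tilde u|^2\le\min\Big\{B^{2s}D/\tau,\ \big(H^{12B^2}D/\tau\big)^{1/2}\Big\}. \tag{5}$$

**Lemma 8 (One subspace step).** *Let $2s\le N$, $0<\nu\le1$ and $r\ge8(1+\gamma)^s/\nu$. Apply step 2 of Algorithm 1 to a $D$-dimensional space $U\subset L^2(Q^s)$, using*
$$m\ge C\log(2D/\delta)\,\min\{B^{2s}D/\nu^2,\ (DH/\nu)^C\}$$
*sources, and call the output $W$. With probability at least $1-\delta$, the vector $e=(\Pi_U-\Pi_W)L^{\otimes s}$ satisfies $\|E_G[ee^\top]\|_{\rm op}\le\nu$.*

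*Proof.* For the first bound on $m$, take $\tau=16B^{2s}D/\nu$. For the second, take $\tau=256H^{12B^2}D/\nu^2$. Either way, (5) gives $|u-\tilde u|^2\le\nu/16$.

The two parts of a dataset are independent given the location. So $\Gamma=\tilde F(Z_{1:s})\tilde F(Z_{s+1:2s})^\top$ has mean $\Sigma=E_G[\tilde u\tilde u^\top]$, which is positive semidefinite with trace at most $(1+\gamma)^s$. We have $\|\Gamma\|_{\rm op}\le\tau$. At each location $E[\tilde F\tilde F^\top]\preceq B^sI$, so both $E[\Gamma\Gamma^\top]$ and $E[\Gamma^\top\Gamma]$ have operator norm at most $\sigma^2=\min\{B^{2s}D,\tau^2\}$.

The matrix Bernstein inequality [18, Theorem 1.6] bounds the average $\hat\Sigma$ of $m$ independent such matrices:
$$\Pr\big(\|\hat\Sigma-\Sigma\|_{\rm op}\ge x\big)\le2D\exp\Big(-\frac{mx^2/2}{\sigma^2+2\tau x/3}\Big).$$
For $x=\nu/16$ this is at most $\delta$. Symmetrizing does not increase the error.

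On the complementary event, let $w\in U$ be a unit vector orthogonal to $W$. Weyl's inequality gives
$$w^\top\Sigma w\le\lambda_{r+1}(\Sigma)+2x\le\operatorname{tr}\Sigma/r+\nu/8\le\nu/4.$$
Therefore $E_G\langle u,w\rangle^2\le2(\nu/4)+2(\nu/16)\le\nu$. ∎

**Lemma 9.** *Let $N\in\{n,n+1\}$, $N\ge2$ and $0<\eta,\delta<1$. Given $C(n/(\eta\delta))^C\log(2d)(dH^2+H^\kappa)$ sources, Algorithm 1 satisfies $\|\hat T_N-T_N\|\le3\eta$ with probability at least $1-N\delta$.*

*Proof.* Apply Lemma 8 at level $s$, conditionally on the earlier folds, with
$$\nu_s=\eta^2(1+\gamma)^{s-N}/N^2.$$
The required rank is the same $r\le CN^2H/\eta^2$ at every level.

*Approximation.* We pass from the identity to $\Pi_U$ through at most $2N$ projections. First apply $\Pi_{W_1}$ to each variable in turn. Next apply $\Pi_{W_s}$ to variables $1,\dots,s$, for $s=2,\dots,t$. Then do the same on variables $t+1,\dots,2t$.

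Start from $L^{\otimes N}$. A step at level $s$ removes the tensor product of $(\Pi_{U_s}-\Pi_{W_s})L^{\otimes s}$ with a vector in the other variables, whose squared norm is at most $(1+\gamma)^{N-s}$. By Lemma 7, the mean of the removed term under $G$ has norm at most $(\nu_s(1+\gamma)^{N-s})^{1/2}=\eta/N$. Hence $\|T_N-\Pi_UT_N\|\le2\eta$.

*Estimation.* The space $U$ has dimension $D\le r^3$. If $\gamma=B-1$, do not clip in step 4. The basis has mean $\Pi_UT_N$ and second moment at most $B^ND$. By Markov's inequality, $B^ND/(\eta^2\delta)$ sources give error at most $\eta$ with probability $1-\delta$. For other $\gamma$, clip at $\tau=16H^{12B^2}D/\eta^4$. The bias is at most $\eta/2$ by (5), and $4\tau/(\eta^2\delta)$ sources suffice.

*Counting sources.* We suppress factors $C(n/(\eta\delta))^C\log(2d)$. Level 1 uses $B^2d/\nu_1^2$ sources, which is of order $dH^2$. All later dimensions are at most $r^3$, so all later folds use $H^C$ sources. If $\gamma=B-1$, level $s\ge2$ uses $B^{2s}r^2/\nu_s^2=r^2N^4B^{2N}/\eta^4$ sources and the last fold uses $B^Nr^3$. Both are of order $H^4$. There are $t+1\le N$ folds, each failing with probability at most $\delta$. ∎

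In case (i), take $N=n+1$, $\eta=\varepsilon/24$ and $\delta=\varepsilon/(8N)$. With probability at least $1-\varepsilon/8$, the $L^2$ error, and hence the $L^1$ error, is at most $\varepsilon/8$. Lemma 6 then gives regret at most $\varepsilon/2$. The regret never exceeds $4$, so the failure event adds at most $\varepsilon/2$. ∎

## B Proof of Theorem 1, Case (ii)

**Lemma 10 (Dimension-free extrapolation).** *If $\gamma\le1$, then for every integer $1\le j\le n/2$ and every $\mu>0$,*
$$\|R_{n+1}-A(S+\mu I)^{-1}A'\|\le2^{1-j}+2^j\sqrt{n\mu}.$$

*Proof.* Define linear maps into $L^2(G)$ by $\Phi_iw=\langle w,\psi^{\otimes i}\rangle$ and $\Phi w=\langle w,v\rangle$. Then
$$R_{n+1}=\Phi_a^*\Phi_{a'},\qquad A=\Phi_a^*\Phi,\qquad S=\Phi^*\Phi,\qquad A'=\Phi^*\Phi_{a'}.$$
For two locations write $x=\langle\psi,\psi'\rangle\in[-1,1]$. The operator $K_i=\Phi_i\Phi_i^*$ on $L^2(G)$ is positive semidefinite with kernel $x^i$. The operator $K=\Phi\Phi^*=\sum_{m\le b}K_m$ has trace at most $n$.

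Put $J=\mu(K+\mu I)^{-1}$, so that $0\preceq J\preceq I$ and $\Phi(S+\mu I)^{-1}\Phi^*=I-J$. The error to be bounded is $\Phi_a^*J\Phi_{a'}$, and
$$\|\Phi_a^*J\Phi_{a'}\|^2=\operatorname{tr}(JK_aJK_{a'})\le\|J^{1/2}K_aJ^{1/2}\|_{\rm HS}\,\|J^{1/2}K_{a'}J^{1/2}\|_{\rm HS}. \tag{6}$$

Let $\pi_j$ be the monic Chebyshev polynomial of degree $j$. It is bounded by $2^{1-j}$ on $[-1,1]$ and has no term of degree $j-1$. Its roots lie in $[-1,1]$, so its coefficients have absolute sum at most $2^j$. For $i\in\{a,a'\}$ we have $j\le b+1\le i\le b+2$. Thus
$$x^i=x^{i-j}\pi_j(x)+p(x),$$
where $p$ has degree at most $b$ and coefficients bounded by $2^j$.

The kernel $x^{i-j}\pi_j(x)$ has Hilbert–Schmidt norm at most $2^{1-j}$, and conjugating by $J^{1/2}$ does not increase it.

The operator $K_p$ with kernel $p(x)$ satisfies $-2^jK\preceq K_p\preceq2^jK$. For self-adjoint operators, $-V\preceq V'\preceq V$ implies $\|V'\|_{\rm HS}\le\|V\|_{\rm HS}$, because $\operatorname{tr}[(V-V')(V+V')]\ge0$. The eigenvalues of $J^{1/2}KJ^{1/2}$ are at most $\mu$ and sum to at most $n$. Hence $\|J^{1/2}K_pJ^{1/2}\|_{\rm HS}\le2^j\sqrt{n\mu}$.

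Each factor on the right of (6) is therefore at most $2^{1-j}+2^j\sqrt{n\mu}$. ∎

Now suppose $\|\hat T_n-T_n\|\le\zeta$, with $n\zeta\le\mu/2\le1/2$. The operators in (3) and (4) are orthogonal projections. So each $\hat R_m$ has error at most $\zeta$, and the sum in (4) has error at most $(n+1)\zeta$.

The matrices $A,S,A'$ have Frobenius norms at most $n$ and estimation errors at most $n\zeta$. Consequently $(\hat S+\mu I)^{-1}$ has operator norm at most $2/\mu$, and it differs from $(S+\mu I)^{-1}$ by at most $2n\zeta/\mu^2$. With Lemma 10, the output of Algorithm 2 satisfies
$$\|\hat T_{n+1}-T_{n+1}\|\le2^{1-j}+2^j\sqrt{n\mu}+Cn^3\zeta/\mu^2 .$$

Take $j=\lceil\log_2(64/\varepsilon)\rceil$, which is at most $n/2$ by (ii). Take $\mu=\varepsilon^24^{-j}/(1024n)$. The first two terms are then at most $\varepsilon/32$ each. So is the third, for some $\zeta\ge(\varepsilon/n)^C$. Lemma 9 with $N=n$ supplies this accuracy with probability $1-\varepsilon/8$, and the proof ends as in case (i). ∎

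## C Proof of Theorem 2

We use the minimum distance estimate of Yatracos [19, Chapter 6]. Given a finite class $\mathcal C$ of densities and $M$ independent draws from a density $T$, it returns $\hat T\in\mathcal C$ with
$$E\|\hat T-T\|_1\le3\min_{T'\in\mathcal C}\|T'-T\|_1+C\sqrt{\log(2|\mathcal C|)/M}.$$

Let $N\in\{n,n+1\}$ and $k=\lceil BH/\eta^2\rceil$. Following Maurey's sampling argument, draw $L_1,\dots,L_k$ from $G$. Then
$$E\Big\|\frac1k\sum_iL_i^{\otimes N}-T_N\Big\|^2\le\frac{(1+\gamma)^N}{k}\le\eta^2,$$
so some uniform mixture of $k$ locations is within $\eta$ of $T_N$.

The set of locations has an $(\eta/N)$-net in $L^2(Q)$, consisting of locations, of size at most $(CN/\eta)^d$. Rounding each $L_i$ to this net changes the mixture by at most $\eta$ in $L^1$. Let $\mathcal C$ contain all uniform mixtures of $k$ rounded product densities. With $M\ge Ckd\log(CN/\eta)/\eta^2$, we obtain a population $G'$ for which $\delta=\|T_N-T'_N\|_1$ has $E\delta\le7\eta$. If $N=n+1$, Lemma 6 finishes the proof.

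For the binary model with $N=n$, we predict using $T'_{n+1}$. Identities (3) and (4) remain valid when $E_i$ averages only over $y_i$. Both $E_i$ and $I-E_i$ are then contractions in $L^1$, since they take the even and odd parts in $y_i$. Hence
$$\|T_{n+1}-T'_{n+1}\|_1\le(n+1)\delta+\|R_{n+1}-R'_{n+1}\|,$$
and $\|R_m-R_m'\|_1\le\delta$ for $m\le n$. Because $|\psi|\le1$ pointwise, it follows that $\|R_m-R'_m\|^2\le2\delta$ for $m\le n$.

For every $m$,
$$\|R_m-R_m'\|^2=\iint\langle\psi,\psi'\rangle^m\,d(G-G')\,d(G-G').$$
Integrating the monic polynomial $x^{n+1-j}\pi_j(x)$ in the same way gives
$$\|R_{n+1}-R'_{n+1}\|^2\le4\cdot2^{1-j}+2^j\cdot2\delta .$$
Take $j=\lceil\log_2(1024/\varepsilon^2)\rceil\le n$ and $\eta=\varepsilon^4/(Cn)$. Then $E\|T_{n+1}-T'_{n+1}\|_1\le\varepsilon/4$, and Lemma 6 applies. ∎

## D Proof of Theorem 3

**The hard populations.** Write $1+\gamma=q/\ell$ with $q$ even and $1\le\ell<q$. Index the $d$ leaf–outcome pairs as cells $(j,u)$, with *block* $j\in\{1,\dots,D\}$, $D=d/q$, and $u\in\mathbb Z_q$. Cells $(j,u)$ and $(j,u+q/2)$ are the two outcomes of one leaf.

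A string $w\in\mathbb Z_q^D$ defines a location: choose a uniform block $j$, then a uniform cell of the arc $\{w_j,\dots,w_j+\ell-1\}$. Its density takes the values $0$ and $1+\gamma$, so (1) holds. A fraction $g$ of the cells in an arc have their partner outside it. The location's own regression function therefore has MSE $1-g$. For $q=2$ and $\ell=1$, there is no covariate shift.

Let $k=\lfloor gH/(100q)\rfloor$ and draw $w^1,\dots,w^k$ uniformly at random. *Group* $i$ consists of the $q$ strings $w^i+a\mathbf 1$, $a\in\mathbb Z_q$. Under $G$, a location is *isolated* with probability $1/2$, meaning that it has a fresh uniform string. Otherwise it is a uniform member of a uniform group. We bound the regret on average over $w^1,\dots,w^k$.

**The oracle.** Consider the following rule. If exactly one of the $kq$ group members is consistent with the target's data, use its regression function. Otherwise predict $0$.

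Let $\mathcal E$ be the event that a member other than the target's own is consistent. The target repeats a block with probability at most $n^2/D$. When it does not, an independent uniform string is consistent with probability $(\ell/q)^n=1/H$. Another member of the target's group is consistent with probability at most $(1-1/\ell)^n$. Thus
$$\Pr(\mathcal E)\le n^2/D+kq/H+q(1-1/\ell)^n .$$
Outside $\mathcal E$, the rule agrees with an ideal rule that uses the true regression function for grouped targets and $0$ for isolated ones. That rule has MSE $1-g/2$. For small $c$, the average Bayes MSE is therefore at most
$$1-g/2+4\Pr(\mathcal E)\le1-2g/5. \tag{7}$$

**Part (a).** Condition on all group labels, shifts and sampled blocks. Suppose the test block occurs neither in the target's data nor in any source from the target's group. Then the target's symbol in that block is uniform given all the data. So $Y_{n+1}$ is a fair sign given the data and $X_{n+1}$. Every predictor thus has average MSE at least $1-(n+MN/k)/D$. For small $c$ this exceeds $1-3g/20$, and (7) gives the claim.

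**Part (b).** Suppose $\hat f$ has degree at most $\Delta\le cd/N^2$ and regret at most $g/4$ for every population of strings. Write $Y=Y_{n+1}$. We will show that $E[Y\hat f]$ is small.

*Isolated targets.* Fix $w^2,\dots,w^k$. Let $G_0$ be the population in which group 1 is replaced by isolated locations. Under both $G$ and $G_0$, the MSE of $\hat f$ is at most $5/4$, so $E\hat f^2\le9/2$. Hence $E[\hat f^2\mid\text{isolated target}]\le9$. For an isolated target, $Y$ is a conditionally fair sign unless the test block repeats one of the target's blocks. Under both populations,
$$\big|E[Y\hat f\mid\text{isolated target}]\big|\le3\sqrt{n/D}. \tag{8}$$

*Records.* Give each location a *record*, consisting of an ordered list of $N'=N+1$ distinct uniform blocks, its symbols in those blocks, and independent auxiliary randomness. Its observations, including the target's test point, can be generated from the record. To do so, draw the pattern of repeated blocks, fill it in from the list, and draw cells from the arcs.

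Let $P_0$ be the law of an isolated record. A record from the group with base string $w$ has density
$$\Lambda_w=\frac1q\sum_{a\in\mathbb Z_q}\ \prod_{j\in\text{list}}q\,\mathbf 1\{\text{symbol}_j=w_j+a\}$$
with respect to $P_0$, and $E_w\Lambda_w=1$. Under $G_0$, a source record has a density $t_0\ge1/2$. Under $G$ with $w^1=w$, its density is $t_0(1+\xi_w)$, where
$$\xi_w=\frac{\Lambda_w-1}{2k\,t_0}$$
has mean zero under $G_0$.

*Grouped targets.* Let $E_0$ denote expectation with an isolated target and sources from $G_0$. Averaging over $w^1$,
$$E[Y\hat f\mid\text{target in group 1}]=\sum_{I\subset\{1,\dots,M\}}E_0[Y\hat f\,\Xi_I],$$
where
$$\Xi_I=E_w\Big[\Lambda_w(\text{target})\prod_{m\in I}\xi_w(\text{source }m)\Big].$$
We have $\Xi_\emptyset=1$, so (8) bounds that term. The $\Xi_I$ are mutually orthogonal, and terms with $|I|>\Delta$ vanish, because each $\xi_w$ has mean zero.

For independent uniform $w,w'$, put $\rho=E_{P_0}[\Lambda_w\Lambda_{w'}]-1$. Using $t_0\ge1/2$ pointwise, for $|I|=s$ we get
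$$E_0\,\Xi_I^2\le(2k^2)^{-s}\,E_{w,w'}[(1+\rho)\rho^s]. \tag{9}$$

*Moments of $\rho$.* Let $\omega^a_j=q\mathbf 1\{w_j-w'_j=a\}-1$. Let $\bar e_i(\omega^a)$ be the average of $\prod_{j\in J}\omega_j^a$ over all sets $J$ of $i$ blocks. Expanding the product in $E_{P_0}[\Lambda_w\Lambda_{w'}]$ gives
$$\rho=\frac1q\sum_a\sum_{i=2}^{N'}\binom{N'}i\,\bar e_i(\omega^a).$$
The term $i=1$ is absent because $\sum_a\omega_j^a=0$.

For fixed $a$, the $\omega_j^a$ are independent, centered and bounded by $q$. By convexity, replacing them one at a time by $q$ times a random sign cannot decrease the $L^p$ norm of $\bar e_i$. Bonami's inequality states that $\|h\|_p\le(p-1)^{i/2}\|h\|_2$ for $p\ge2$ and any polynomial $h$ of degree $i$ in random signs [20, Chapter 9]. So
$$\|\bar e_i(\omega^a)\|_p\le q^ip^{i/2}\binom Di^{-1/2}.$$
Put $\theta=q^2N'^2/D$. Since $\binom{N'}i^2/\binom Di\le(N'^2/D)^i$,
$$\|\rho\|_p\le\sum_{i\ge2}(p\theta)^{i/2}\le2p\theta\qquad\text{whenever }p\theta\le1/4 .$$
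For small $c$ we have $2\Delta\theta\le1/4$. Hence, for $1\le s\le\Delta$,
$$E[(1+\rho)\rho^s]\le\|1+\rho\|_2\,\|\rho\|_{2s}^s\le2(4s\theta)^s.$$

*Conclusion.* By (9) and $\binom Ms\le(eM/s)^s$,
$$\beta:=\sum_{1\le|I|\le\Delta}E_0\,\Xi_I^2\le2\sum_{s\ge1}\big(2eM\theta/k^2\big)^s .$$
Under the hypothesis on $M$, this tends to $0$ with $c$.

By Cauchy–Schwarz, (8) and the symmetry among groups, the average of $E[Y\hat f]$ is at most $3\sqrt{n/D}+3\sqrt\beta$. The MSE is at least $1-2E[Y\hat f]$, so its average exceeds $1-3g/20$ for small $c$. Together with (7), this contradicts the assumed regret bound. ∎

## E Proof of Corollary 5

For a subset $J$ of the list, let $T_m^J$ be the average of $L^{\otimes m}$ over $J$, and let $T_m$ be the average over the whole list. Assign the training half to the folds of Algorithm 1 at random, so that each fold has at least $M/(4N)$ locations. A uniformly random subset of a given size satisfies
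$$E\|T_m^J-T_m\|^2\le(1+\gamma)^m/|J|. \tag{10}$$

Lemma 8 and the estimation step of Lemma 9 use only the independence of the datasets. Conditionally on the split, they hold with $G$ replaced by the empirical law of the relevant fold.

The matrix $E_G[ee^\top]$ at level $s$ is an orthogonal projection of $T_{2s}$. By (10), $\|T_{2s}^J-T_{2s}\|\le\nu_s$ with probability $1-\delta$ once $|J|\ge CN^4H^2/(\eta^4\delta)$. So the conclusion of Lemma 8 holds for the whole list, with $2\nu_s$ in place of $\nu_s$.

Likewise, (10) shows that $T_N^J$ for the last fold and $T_{n+1}^J$ for the held-out half are each within $\eta$ of their values for the whole list, with probability $1-\delta$. After reducing $\eta$ and $\delta$ by constant factors, Appendices A and B give expected regret at most $\varepsilon$ relative to the Bayes predictor for the empirical law of the held-out half. On that half, this Bayes predictor is at least as accurate as any fixed function $f(z_{1:n},x)$. Averaging over the two halves proves the claim. ∎
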